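# Karush–John conditions for partially concave constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuously differentiable nonlinear programs in $n$ variables in which each active inequality, and each side of each equation, is known to be concave along a polyhedral cone, possibly $\{0\}$. Without any constraint qualification, every local minimizer has a chain of at most $n+1$ multiplier vectors with consistent signs, and the objective enters the last relation of the chain with the factor 1. This contains the refined Karush–John conditions of Neumaier and Schichl and the sign conditions of the enhanced Fritz John theorem. No stronger necessary condition can be formulated in terms of the cones and of the values and first derivatives at the point. For rational data, the existence of a chain is NP-complete in general, and decidable in polynomial time if both sides of each equation have the same cone.

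## 1 Introduction

The first order conditions of Karush [14] and John [12] hold at every solution of a smooth nonlinear program. The price of this generality is that the factor of the objective gradient may vanish. A degeneracy involving a single variable is enough for this to happen, and the conditions then say nothing about the objective in any of the other variables. This matters in deterministic global optimization (cf. Kearfott [15]), where a point may be discarded only if it violates a condition known to hold at all solutions.

Neumaier & Schichl [16, 19] showed that the multipliers of concave constraints may be left out of the nontriviality condition. Their theorem distinguishes only two kinds of constraints, concave and arbitrary ones. Usually more is known. Many constraints are linear in most variables, a product is linear in each factor, and an equation with a convex left hand side consists of two inequalities, one of which is concave.

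In this article we determine exactly what such knowledge implies at first order, provided it is expressed by one polyhedral cone of concave directions for each one-sided constraint. Theorem 3.2 gives necessary conditions that contain those of [16], and Theorem 4.1 shows that they cannot be improved without further information. They can discard points that pass the enhanced Fritz John and the approximate Kuhn–Tucker conditions, and even points that no test based only on the derivatives at the point, of whatever order, can discard (Example 3.6). Section 5 gives an equivalent form with a single multiplier vector and determines the cost of checking the conditions.

## 2 Known results

We consider the nonlinear program

$$\min\ f(x)\quad\text{s.t.}\quad C(x)\ge 0,\quad F(x)=0. \tag{1}$$

Throughout, $\hat x\in\mathbb R^n$ is feasible, and $f$, $C$, $F$ are continuously differentiable near $\hat x$, with values in $\mathbb R$, $\mathbb R^m$, $\mathbb R^r$. A *solution* is a local minimizer. We write $g=\nabla f(\hat x)$ and $J=\{i\mid C_i(\hat x)=0\}$. Norms are Euclidean, and $\inf(u,v)$ is the componentwise minimum. As in [16], a constraint $c(x)\ge0$ is called concave if the function $c$ is convex.

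**2.1 Theorem. (Refined Karush–John conditions [16])**
*Let $\hat x$ be a solution of (1), and let $C$ be convex near $\hat x$. Then there are $\kappa\ge0$, $y\in\mathbb R^m$ and $z\in\mathbb R^r$ with $(\kappa,z)\ne0$ and*

$$\kappa g=C'(\hat x)^Ty+F'(\hat x)^Tz,\qquad \inf(y,C(\hat x))=0. \tag{2}$$

A different strengthening, which implies Theorem 2.1, is due to Hestenes [11] and Bertsekas & Ozdaglar [6].

**2.2 Theorem. (Enhanced Fritz John conditions)**
*Let $\hat x$ be a solution of (1). Then (2) holds for some $\kappa\ge0$, $y$, $z$, not all zero, with the following property. If $(y,z)\ne0$, there is a sequence $x^\nu\to\hat x$ with $f(x^\nu)<f(\hat x)$ and*

$$y_iC_i(x^\nu)<0\ \text{ if } y_i\ne0,\qquad z_jF_j(x^\nu)<0\ \text{ if } z_j\neq0. \tag{3}$$

The version in [6] also admits an abstract set constraint and estimates the violation of the remaining constraints; these additions are not considered here. Gfrerer [9] treats a metrically subregular part of the constraints separately. Sequential conditions, such as the approximate Kuhn–Tucker conditions (Andreani et al. [2]), also hold without a qualification.

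For *convex* programs, Ben-Tal, Ben-Israel & Zlobec [5] characterized optimality without a qualification by means of cones of directions of constancy. Abrams & Kerzner [1] and Borwein & Wolkowicz [7] developed the associated successive reduction, now called facial reduction. For nonconvex programs, a facial reduction is known under constant rank assumptions (Andreani et al. [3, 4]).

Lemma 3.5 below is an adaptation of this reduction, and if there are no equations, the existence of our multiplier chains follows from it directly. The new difficulty lies in degenerate nonlinear equations, where no implicit function theorem is available. We replace each equation by one suitably chosen side. This resembles the use of sign vectors by Rohn [18] for linear equations. Fixed point theorems were used for multiplier rules by Halkin [10]. Our tool is the following.

**2.3 Theorem. (Kakutani [13])**
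*Let $P\subseteq\mathbb R^n$ be nonempty, compact and convex. Let $T$ assign to each $p\in P$ a nonempty convex set $T(p)\subseteq P$. If the graph of $T$ is closed, then $p\in T(p)$ for some $p\in P$.*

For a cone $W$ let $W^*=\{u\mid u^Tp\ge0\text{ for all }p\in W\}$. We use the Lemma of Farkas in the form (see [17, §§16, 19])

$$(W\cap W')^*=W^*+W'^*\qquad\text{for polyhedral cones } W,\,W'. \tag{4}$$

## 3 Optimality conditions for partially concave constraints

We split each equation into two inequalities. Let $\mathcal A$ consist of the indices in $J$ and the symbols $j+$ and $j-$ for $j=1,\dots,r$. Put

$$c_i=C_i\ \ (i\in J),\qquad c_{j\pm}=\pm F_j,\qquad a_i=\nabla c_i(\hat x)\ \ (i\in\mathcal A).$$

Near $\hat x$, feasibility means that $c_i(x)\ge0$ for all $i\in\mathcal A$.

**3.1 Definition.** A convex cone $D_i\ni0$ is a *concavity cone* for $i\in\mathcal A$ if

$$c_i(\hat x+p)\ge0\quad\text{for all sufficiently small } p\in D_i \text{ with } a_i^Tp=0. \tag{5}$$

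Condition (5) holds whenever $c_i$ is convex on $\hat x+D_i$ near $\hat x$. Thus $D_i=\{0\}$ is always admissible, and $D_i=\mathbb R^n$ is admissible for a concave constraint. If $c_i$ becomes convex when the variables indexed by a set $S_i$ are fixed, we may take

$$D_i=\{p\mid p_l=0\text{ for } l\in S_i\}. \tag{6}$$

The two sides of an equation may have different cones.

A *descent sequence* is a sequence $x^\nu\to\hat x$, $x^\nu\ne\hat x$, such that $f(x^\nu)\le f(\hat x)-\delta\|x^\nu-\hat x\|$ for some $\delta>0$ and all $\nu$.

**3.2 Theorem. (First order conditions for partially concave constraints)**
*Let $\hat x$ be a solution of (1), and let $D_i$ $(i\in\mathcal A)$ be polyhedral concavity cones. Then there are an integer $s$ with $1\le s\le n+1$ and vectors $y^k\in\mathbb R^m$, $z^k\in\mathbb R^r$ $(k=1,\dots,s)$ such that, with $\kappa_1=\dots=\kappa_{s-1}=0$ and $\kappa_s=1$,*

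$$\kappa_kg-C'(\hat x)^Ty^k-F'(\hat x)^Tz^k\in W_{k-1}^*, \tag{7}$$

$$\inf(y^k,C(\hat x))=0, \tag{8}$$

$$z_j^kz_j^l\ge0\quad\text{for all } j,k,l. \tag{9}$$

*Here $W_0=\mathbb R^n$ and*

$$W_k=W_{k-1}\cap\bigcap_{y_i^k>0}D_i\cap\bigcap_{z_j^k>0}D_{j+}\cap\bigcap_{z_j^k<0}D_{j-}. \tag{10}$$

*The vectors can be chosen such that, in addition,*

$$W_k\ne W_{k-1}\quad\text{for } 1\le k<s, \tag{11}$$

*and such that, if $g\ne0$, all pairs $(y^k,z^k)$ satisfy (3) along one common descent sequence.*

We call a family satisfying (7)–(10) a *multiplier chain* of length $s$. Since $W_0^*=\{0\}$, its first member satisfies (2). If $\kappa_1=0$, Theorems 2.1 and 2.2 give no further multiplier relation. In Theorem 3.2, such a multiplier only restricts attention to the directions along which the constraints in its support are concave. On these directions a further relation must hold, and so on, until the objective appears with the factor 1.

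For the proof we use a more compact notation. A set $I\subseteq\mathcal A$ is *oriented* if it contains no pair $j+,j-$. Put $\lambda_i^k=y_i^k$ for $i\in J$ and $\lambda^k_{j\pm}=\max(\pm z_j^k,0)$. Then the families satisfying (8) and (9) correspond to the families of vectors $\lambda^k\ge0$ supported in a common oriented set, and (7) and (10) become

$$\kappa_kg-\sum_i\lambda_i^ka_i\in W_{k-1}^*,\qquad W_k=W_{k-1}\cap\bigcap_{\lambda_i^k>0}D_i. \tag{12}$$

We also define

$$K_i=\{p\mid a_i^Tp>0\}\cup\{p\in D_i\mid a_i^Tp=0\},\qquad K(I)=\bigcap_{i\in I}K_i,$$

with $K(\emptyset)=\mathbb R^n$. The next two results do not need polyhedral cones.

**3.3 Lemma.** *Let $D_i$ be a concavity cone, and let $P$ be the convex hull of finitely many points of $K_i$. Then there is $t_0>0$ such that $c_i(\hat x+tp)\ge0$ for all $p\in P$ and $0\le t\le t_0$.*

*Proof.* Choose $\gamma>0$ such that each of the given points $q$ with $a_i^Tq>0$ satisfies $a_i^Tq\ge\gamma\|q\|$. The other given points lie in $D_i$ and are orthogonal to $a_i$. By collecting the two kinds of terms in a convex combination, we write each $p\in P$ as

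$$p=v+w,\qquad v\in D_i,\quad a_i^Tv=0,\quad a_i^Tw\ge\gamma\|w\|,$$

with $v$ and $w$ bounded independently of $p$. For small $t$, uniformly in $p$, we have $c_i(\hat x+tv)\ge0$ by (5), and $\|\nabla c_i-a_i\|\le\gamma$ on the segment from $\hat x+tv$ to $\hat x+tp$. The mean value theorem gives

$$c_i(\hat x+tp)\ge c_i(\hat x+tv)+t\,(a_i^Tw-\gamma\|w\|)\ge0.\qquad\square$$

Call $I\subseteq\mathcal A$ *violable* if there is a descent sequence with $c_i(x^\nu)<0$ for all $i\in I$ and all $\nu$. Every violable set is oriented.

**3.4 Proposition.** *Let $\hat x$ be a solution of (1) with $g\ne0$, and let the $D_i$ be concavity cones. Then there is a violable set $I$ such that $g^Tp\ge0$ for all $p\in K(I)$.*

*Proof.* The empty set is violable because $g\neq0$. Suppose that for each violable set $I$ there is a vector $p_I\in K(I)$ with $g^Tp_I<0$. Let $P$ be the convex hull of all $p_I$. Let $P_i$ be the convex hull, possibly empty, of those $p_I$ for which $i\in I$.

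Since $g^Tp<0$ on the compact set $P$, there is $\delta>0$ such that, for all sufficiently small $t>0$,

$$f(\hat x+tp)\le f(\hat x)-\delta\|tp\|<f(\hat x)\quad\text{for all } p\in P. \tag{13}$$

Put $I(t,p)=\{i\in\mathcal A\mid c_i(\hat x+tp)<0\}$. By (13), a set that occurs as $I(t,p)$ with $p\in P$ for arbitrarily small $t>0$ is violable. Since $\mathcal A$ has only finitely many subsets, and by Lemma 3.3, we can fix $t>0$ so small that (13) and the following statements hold:

(a) $I(t,p)$ is violable for every $p\in P$.

(b) $c_i(\hat x+tp)\ge0$ for all $i\in\mathcal A$ and $p\in P_i$.

(c) $\hat x+tP$ lies in a neighborhood of $\hat x$ in which $\hat x$ is optimal and the inactive constraints are satisfied.

For $p\in P$ define

$$T(p)=P\cap\bigcap_{i\in I(t,p)}P_i.$$

This set is compact and convex, and by (a) it contains $p_{I(t,p)}$. For $p'\in P$ close to $p$, continuity gives $I(t,p')\supseteq I(t,p)$, hence $T(p')\subseteq T(p)$. Therefore the graph of $T$ is closed, and Theorem 2.3 yields a point $p\in T(p)$.

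For $i\in I(t,p)$ we would have $p\in P_i$, which is impossible by (b). Thus $I(t,p)$ is empty, and $\hat x+tp$ is feasible. By (13) and (c), this contradicts the optimality of $\hat x$. $\square$

**3.5 Lemma. (Transposition lemma)**
*Let the $D_i$ be polyhedral cones, and let $I$ be oriented. Then exactly one of the following statements is true:*

*(i) There is $p\in K(I)$ with $g^Tp<0$.*

*(ii) There is a multiplier chain supported in $I$.*

*In case (ii), the chain can be chosen such that $s\le n+1$, (11) holds, and there are sets $\emptyset=I_0\subseteq I_1\subseteq\dots\subseteq I_{s-1}\subseteq I$ and vectors $p^k$ $(1\le k<s)$ with*

$$g^Tp^k<0,\quad p^k\in D_i\ (i\in I_{k-1}),\quad a_i^Tp^k=0\ (i\in I_k),\quad a_i^Tp^k>0\ (i\in I\setminus I_k). \tag{14}$$

*Proof.* Suppose that (ii) holds, and let $p\in K(I)$. If $p\in W_{k-1}$, then (12) gives

$$\kappa_kg^Tp\ge\sum_{i\in I}\lambda_i^ka_i^Tp,$$

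and all terms on the right are nonnegative. For $k<s$ this forces $a_i^Tp=0$, and hence $p\in D_i$, whenever $\lambda_i^k>0$. Thus $p\in W_k$. By induction $p\in W_{s-1}$, and the case $k=s$ gives $g^Tp\ge0$. So (i) fails.

Now suppose that (i) fails. We start with $W_0=\mathbb R^n$ and $I_0=\emptyset$. In step $k=1,2,\dots$ put

$$L_k=\{p\in W_{k-1}\mid a_i^Tp\ge0\text{ for } i\in I\}.$$

By (4), $L_k^*$ is the sum of $W_{k-1}^*$ and the cone generated by the $a_i$, $i\in I$. If $g\in L_k^*$, this gives a vector $\lambda^k$ satisfying (12) with $\kappa_k=1$, and we stop with $s=k$.

Otherwise let

$$I_k=\{i\in I\mid a_i^Tp=0\text{ for all } p\in L_k\}.$$

Since the $L_k$ decrease, $I_k\supseteq I_{k-1}$. Take a vector $p\in L_k$ with $g^Tp<0$. For each $i\in I\setminus I_k$, add to it a small vector $q\in L_k$ with $a_i^Tq>0$. This gives $p^k\in L_k$ with $g^Tp^k<0$ and $a_i^Tp^k>0$ for $i\in I\setminus I_k$.

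The vector $-\sum_{i\in I_k}a_i$ belongs to $L_k^*$. Hence there is $\lambda^k\ge0$, supported in $I$, with $\lambda_i^k\ge1$ for $i\in I_k$ and $-\sum_i\lambda_i^ka_i\in W_{k-1}^*$. Multiplication by $p^k$ shows that $\lambda_i^k=0$ for $i\notin I_k$. Defining $W_k$ by (12), we therefore get $W_k=\bigcap_{i\in I_k}D_i$ by induction, and (14) holds.

If $p^k$ were in $W_k$, it would lie in $K(I)$, and (i) would hold. Hence $W_k\ne W_{k-1}$, which is (11), and so $I_k\ne I_{k-1}$. For $k\ge2$, an index in $I_k\setminus I_{k-1}$ gives a linear form that vanishes on $L_k$ but not on $L_{k-1}$. Thus $\dim L_k<\dim L_{k-1}$. Since $0\ne p^k\in L_k$, there are at most $n$ steps in which we do not stop. $\square$

*Proof of Theorem 3.2.* If $g=0$, take $s=1$, $y^1=0$ and $z^1=0$. Otherwise apply Lemma 3.5 to the set $I$ from Proposition 3.4. We obtain a chain supported in $I$ that satisfies (11) and $s\le n+1$. The descent sequence along which $I$ is violated gives (3) for all its members. $\square$

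To recover Theorem 2.1, take $D_i=\mathbb R^n$ for $i\in J$ and $D_{j\pm}=\{0\}$. Either $s=1$ and $\kappa_1=1$, or $W_1\ne\mathbb R^n$ by (11), and then $z^1\ne0$. Theorem 2.2 follows in the same way from the first member of the chain, for any choice of the cones. The following example shows that the improvement is strict.

**3.6 Example.** Let $\varphi$ be even, continuously differentiable and convex near $0$, with $\varphi(0)=0$ and $\varphi(t)>0$ for $t\ne0$. Consider

$$\min\ -x_1-x_2\quad\text{s.t.}\quad x_3-\varphi(x_1)=0,\quad x_3-\varphi(x_2)=0$$

at $\hat x=0$, with $D_{j+}=\{p\mid p_j=0\}$ and $D_{j-}=\mathbb R^3$. Each maximal oriented set $I$ has a vector $p\in K(I)$ with $g^Tp<0$:

| $I$ | $\{1+,2+\}$ | $\{1+,2-\}$ | $\{1-,2+\}$ | $\{1-,2-\}$ |
|---|---|---|---|---|
| $p$ | $(1,0,1)$ | $(0,1,0)$ | $(1,0,0)$ | $(1,0,0)$ |

By Lemma 3.5 there is no multiplier chain, so Theorem 3.2 discards $\hat x$. The sign condition (9) is essential here, since $z^1=(1,-1)$, $z^2=(-1,1)$, $z^3=0$ satisfy (7).

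On the other hand, the conclusions of Theorems 2.1 and 2.2 hold with $\kappa=0$, $z=(1,-1)$ and the points $(t,0,\varphi(t)/2)$, $t\downarrow0$. Moreover, for small $t>0$ the points $(t,-t,\varphi(t))$ are solutions with linearly independent constraint gradients. Thus $\hat x$ is a limit of Kuhn–Tucker points and satisfies the approximate Kuhn–Tucker conditions.

Finally, let $\varphi(t)=\exp(-1/t^2)$. The constraints $x_3=0$, $x_3-\varphi(x_1)-\varphi(x_2)=0$ have the same Taylor series at $0$ as the given ones, and $0$ is their only feasible point. Hence no necessary condition that uses only derivatives at $\hat x$ can discard $\hat x$.

**3.7 Remark.** The convexity of the cones cannot be dropped from Proposition 3.4. The origin is the only feasible point, and hence the solution, of

$$\min\ -x_1-x_2\quad\text{s.t.}\quad x\ge0,\quad -x_1x_2\ge0,\quad x_1-x_2=0.$$

For the bilinear constraint, the union of the two axes satisfies (5). With this set, and $\mathbb R^2$ for the linear constraints, $K(I)$ contains $(1,0)$ or $(0,1)$ for every oriented $I$. Theorem 3.2 does apply with either axis separately.

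## 4 Sharpness of the conditions

**4.1 Theorem. (Converse of Theorem 3.2)**
*Let $\hat x$ be feasible for (1), and let $D_i$ $(i\in\mathcal A)$ be polyhedral cones. Then the following statements are equivalent:*

*(i) There is a multiplier chain.*

*(ii) The point $\hat x$ solves some problem of the form (1) that has the same function values and first derivatives at $\hat x$ and has the $D_i$ as concavity cones.*

*In (ii) one can achieve that $\hat x$ is a global minimizer, the objective is affine, and each one-sided constraint function is convex on $\hat x+D_i$. If the $D_i$ are subspaces, the constraints can be taken quadratic.*

*Proof.* Conditions (7)–(10) involve only the data named in (ii). Hence (ii) implies (i) by Theorem 3.2.

Conversely, let a chain be supported in the oriented set $I$. For $i\in I$, replace $c_i$ by

$$\tilde c_i(\hat x+p)=a_i^Tp-\operatorname{dist}(p,D_i)^2. \tag{15}$$

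Since $I$ is oriented, no $F_j$ is redefined twice. Replace $f$ and all remaining components of $C$ and $F$ by their linearizations at $\hat x$.

The squared distance is convex and continuously differentiable, vanishes on $D_i$ together with its gradient, and is quadratic if $D_i$ is a subspace. Thus values and first derivatives at $\hat x$ are unchanged. For $i\in I$, the function $\tilde c_i$ is affine on $\hat x+D_i$. All other one-sided constraint functions, including the opposite sides of the equations changed by (15), are convex on $\mathbb R^n$.

If $\hat x+p$ is feasible for the new problem, then $a_i^Tp\ge\operatorname{dist}(p,D_i)^2$ for $i\in I$. Hence $p\in K(I)$, and Lemma 3.5 gives $g^Tp\ge0$. $\square$

The last argument also shows that a chain is sufficient for optimality if $f$ is convex, $F$ is affine with $D_{j\pm}=\mathbb R^n$, and each $C_i$ is a concave quadratic with $D_i$ the kernel of its Hessian. In this case we recover the known characterization for convex programs [1, 5].

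Let $L=\{p\mid a_i^Tp\ge0\text{ for all } i\in\mathcal A\}$ be the linearized cone.

**4.2 Corollary.** *Let the $D_i$ be polyhedral concavity cones, and consider the constraint qualification*

$$L\subseteq W_k\ \text{ for all families } (y^l,z^l)_{l\le k} \text{ satisfying (7)–(10) with } \kappa_1=\dots=\kappa_k=0. \tag{16}$$

*If (16) holds and $\hat x$ is a solution, then (2) holds with $\kappa=1$. If (16) fails, there is a problem with a linear objective, and with the same constraint values, constraint gradients and concavity cones at $\hat x$, for which $\hat x$ is a solution but not a Kuhn–Tucker point.*

*Proof.* By (4), the Kuhn–Tucker conditions say that $g\in L^*$. Under (16) we have $W_{s-1}^*\subseteq L^*$, so (7) with $k=s$ gives $g\in L^*$.

If (16) fails, take $p\in L\setminus W_k$. By separation, there is $g\in W_k^*$ with $g^Tp<0$, so that $g\notin L^*$. Appending $y^{k+1}=0$, $z^{k+1}=0$ gives a chain for this $g$, and Theorem 4.1 applies. $\square$

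Thus (16) is the weakest constraint qualification that depends on these data only. For the cones used above to recover Theorem 2.1, the qualification in [16, Corollary 3.2] amounts to requiring $W_k=\mathbb R^n$ in (16).

## 5 Computational aspects

A chain can be condensed into one multiplier vector if an arbitrarily small error is allowed in the nonconcave part of the Jacobian. Call $\lambda\ge0$ an *$\varepsilon$-multiplier* if its support is oriented and

$$g=\sum_{i\in\mathcal A}\lambda_i(a_i+e_i)\quad\text{for some } e_i\in D_i^* \text{ with } \|e_i\|\le\varepsilon. \tag{17}$$

These are the Kuhn–Tucker conditions for perturbed constraint gradients. A gradient with $D_i=\mathbb R^n$ is not perturbed at all, and for the cones (6), only the entries indexed by $S_i$ may change. Let $M(\varepsilon)$ be the infimum of $\sum_i\lambda_i$ over all $\varepsilon$-multipliers, with $M(\varepsilon)=\infty$ if there is none.

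**5.1 Theorem. (Kuhn–Tucker form of the conditions)**
*Let the $D_i$ be polyhedral cones, and let $g\ne0$. If there is no multiplier chain, then $M(\varepsilon)=\infty$ for all small $\varepsilon>0$. Otherwise, let $s$ be the least length of a chain. Then there are constants $\alpha,\beta>0$ such that*

$$\alpha\,\varepsilon^{1-s}\le M(\varepsilon)\le\beta\,\varepsilon^{1-s}\quad\text{for all small } \varepsilon>0. \tag{18}$$

*In particular, if $\hat x$ is a solution and the $D_i$ are concavity cones, an $\varepsilon$-multiplier exists for every $\varepsilon>0$.*

*Proof.* Let $\lambda^1,\dots,\lambda^s$ be a chain. By (4) and (12),

$$\kappa_kg=\sum_i(\lambda_i^ka_i+u_i^k),\qquad u_i^k\in D_i^*,$$

where $u_i^k=0$ unless $\lambda_i^l>0$ for some $l<k$. For $\tau\ge1$ put

$$\lambda=\sum_k\tau^{s-k}\lambda^k,\qquad u_i=\sum_k\tau^{s-k}u_i^k.$$

Then $g=\sum_i(\lambda_ia_i+u_i)$, and $\lambda$ has oriented support. If $\lambda_i=0$, then $u_i=0$, and we put $e_i=0$. Otherwise let $l$ be the first index with $\lambda_i^l>0$. Then $\lambda_i\ge\tau^{s-l}\lambda_i^l$ and $u_i=O(\tau^{s-l-1})$, so $e_i=u_i/\lambda_i$ lies in $D_i^*$ and is $O(1/\tau)$. Taking for $\tau$ a sufficiently large constant multiple of $1/\varepsilon$ gives the upper bound in (18).

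Now let $\lambda$ be an $\varepsilon$-multiplier with support $I$. There are finitely many oriented sets, so we may treat each $I$ separately.

Suppose that alternative (i) of Lemma 3.5 holds for $I$, with the vector $p$. For $i\in I$, either $a_i^Tp>0$, or $a_i^Tp=0$ and $e_i^Tp\ge0$. For small $\varepsilon$ we get $(a_i+e_i)^Tp\ge0$ in both cases, and (17) contradicts $g^Tp<0$. Hence, for small $\varepsilon$, only supports satisfying alternative (ii) occur. This proves the first assertion.

For such a support, Lemma 3.5 provides a chain of some length $s'\ge s$, together with sets $I_k$ and vectors $p^k$ satisfying (14). Put $\Lambda_k=\sum_{i\in I\setminus I_k}\lambda_i$. We multiply (17) by $p^k$ and use $e_i^Tp^k\ge0$ for $i\in I_{k-1}$. This gives

$$g^Tp^k\ge\sum_{i\in I\setminus I_k}\lambda_ia_i^Tp^k-\varepsilon\|p^k\|\Lambda_{k-1}.$$

By (14), there is a constant $\gamma>0$, independent of $\varepsilon$ and $\lambda$, with

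$$\varepsilon\Lambda_{k-1}\ge\gamma(1+\Lambda_k)\quad\text{for } 1\le k<s'.$$

If $s'\ge2$, it follows that $\sum_i\lambda_i=\Lambda_0\ge(\gamma/\varepsilon)^{s'-1}$. If $s'=1$, then $s=1$, and (17) gives $\Lambda_0\ge\|g\|/(\varepsilon+\max_i\|a_i\|)$. This proves the lower bound. $\square$

The role of $s$ in (18) is reminiscent of that of the singularity degree in the error bounds of Sturm [20]. A standard example from that context shows that the length $n+1$ can be needed. Consider

$$\min\ x_n\quad\text{s.t.}\quad -x_1^2\ge0,\quad x_{i-1}-x_i^2\ge0\quad(i=2,\dots,n)$$

at its solution $\hat x=0$, with $D_i=\{p\mid p_i=0\}$. Here $C'(0)^Ty=(y_2,\dots,y_n,0)^T$. By induction, (7) implies for $k<s$, $k\le n$, that $y_i^k=0$ for $i>k$ and $W_k\supseteq\{p\mid p_1=\dots=p_k=0\}$. For $k=s$, the last component of the vector in (7) is $1$, which requires $s-1\ge n$.

It remains to discuss how the conditions are checked. We assume that $g$ and the $a_i$ are rational, and that the cones are given by rational linear inequalities.

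**5.2 Theorem. (Complexity)**

*(i) Suppose that $D_{j+}=D_{j-}$ for all $j$. Then one can compute in polynomial time a polyhedral cone $V$, independent of $g$, such that a multiplier chain exists if and only if the linear system*

$$g-C'(\hat x)^Ty-F'(\hat x)^Tz\in V^*,\qquad\inf(y,C(\hat x))=0 \tag{19}$$

*is solvable.*

*(ii) In general, deciding whether a multiplier chain exists is NP-complete. This remains true if all cones are coordinate subspaces of codimension at most one.*

*Proof.* (i) Each active inequality and each equation now has a single cone. Put $V_0=\mathbb R^n$. For $k\ge1$, let $Q_k$ be the convex cone of all $(y,z)$ with

$$-C'(\hat x)^Ty-F'(\hat x)^Tz\in V_{k-1}^*,\qquad\inf(y,C(\hat x))=0.$$

Let $B_k$ be the set of constraints whose multiplier is nonzero for some element of $Q_k$, and let $V_k$ be the intersection of their cones. By induction the $B_k$ increase and the $V_k$ decrease. Once $B_k=B_{k-1}$, both sequences are constant, so this is the case from $k=m+r$ on. Put $V=V_{m+r}$. Each $B_k$ is found by testing $y_i\ge1$, $z_j\ge1$ and $z_j\le-1$ for feasibility in $Q_k$, that is, by at most $m+2r$ linear programs.

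For any chain, induction gives $W_k\supseteq V_k\supseteq V$ for $k<s$. Hence its last member solves (19).

Conversely, each $Q_k$ contains an element with support exactly $B_k$, since a convex set covered by finitely many hyperplanes lies in one of them. Take such elements for $k=1,\dots,m+r$, and append a solution of (19). For $k=2,\dots,m+r+1$ in turn, add to the $k$th member a large positive multiple of the already modified preceding member. This preserves (8) and the supports $B_k$, and it enforces (9). Thus $W_k=V_k$ for $k\le m+r$. Since $\kappa_{k-1}=0$ and $V_{k-2}^*\subseteq V_{k-1}^*$, relation (7) holds as well.

(ii) For membership in NP, guess an oriented set $I$ and carry out the construction in the proof of Lemma 3.5, computing the sets $I_k$ by linear programming. Accept if $g\in L_k^*$ for some $k\le n+1$. In this case the construction yields a chain. Conversely, the test accepts whenever a chain supported in $I$ exists.

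For hardness we reduce the satisfiability problem [8]. Given a formula in conjunctive normal form, introduce a real variable $u_b$ for each Boolean variable $b$, a variable $v_\ell$ for each literal $\ell$, and a variable $w_h$ for each clause $h$. At the origin, consider

$$\min\ -\sum_h w_h\quad\text{s.t.}\quad v_\ell-w_h\ge0\ \ (\ell\in h),\qquad u_b-v_\ell^2=0\ \ (\ell\in\{b,\neg b\}).$$

Take $D_{\ell+}=\{v_\ell=0\}$, and let all other cones be the whole space. Then

$$K_{\ell+}=\{u_b>0\}\cup\{u_b=v_\ell=0\},\qquad K_{\ell-}=\{u_b\le0\}.$$

By Lemma 3.5, a chain exists if and only if $\sum_h w_h\le0$ on $K(I)$ for some maximal oriented set $I$.

Given a satisfying assignment, let $I$ consist of the inequalities, the sides $\ell+$ of the true literals and the sides $\ell-$ of the false literals. On $K(I)$ we have $u_b=0$ for all $b$ and $v_\ell=0$ for all true $\ell$. Hence $w_h\le0$ for all $h$.

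Conversely, let $I$ be a maximal oriented set with $\sum_h w_h\le0$ on $K(I)$. Mark a literal $\ell$ if $I$ contains $\ell+$ and the side $-$ of the complementary literal. No two complementary literals are both marked. Suppose that some clause $h$ contains no marked literal. Put $w_h=1$ and $v_\ell=1$ for $\ell\in h$. Put $u_b=1$ if $I$ contains the side $+$ for both literals of $b$, and let all other entries be zero. This vector lies in $K(I)$, a contradiction. Hence every assignment that makes the marked literals true satisfies the formula. $\square$

Part (i) covers the common situation where one only records the set $S_i$ of variables that enter a constraint nonlinearly, and uses the cones (6). Then $V=\{p\mid p_l=0\text{ for } l\in Z\}$, where $Z$ is the set of nonlinear variables of the constraints in $B_{m+r}$. By Theorem 3.2 and (19), every solution has multipliers with $\inf(y,C(\hat x))=0$ and

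$$g_l=\big(C'(\hat x)^Ty+F'(\hat x)^Tz\big)_l\quad\text{for all } l\notin Z.$$

Thus a degeneracy can invalidate the Kuhn–Tucker equations only in the components indexed by $Z$. By Theorem 4.1, nothing more can be concluded from these data.
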